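# Perfect Predictions Can Make Policy Optimization Exponentially Slower

Claude

*Autonomous unpublished manuscript*

## Abstract

PicCoLO (Cheng et al., 2019) treats reinforcement learning as online learning and supplies a base algorithm with predicted gradients. Better predictions give smaller regret. We show that they can also give much slower learning. We construct a two-action problem with $S$ states, effective horizon $h$, and a uniform initial distribution, on which AdaGrad, in its follow-the-regularized-leader (FTRL) form, reaches the optimal policy in $2h+2$ rounds. Given a perfect model, its PicCoLO version has total regret below $1/S$ and never worsens the policy, yet keeps a constant optimality gap for $(\Omega(S/h^8))^{h-1}$ rounds. Sufficiently accurate imperfect models also cause an exponential slowdown. We then find the exact worst-case exponent of $S$ in the round complexity of perfect-model FTRL, for every bounded strongly convex regularizer and every polynomial weighting.

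## 1 Introduction

Interactions with the environment are often the most expensive part of reinforcement learning (RL), and models are a natural way to save them. The usual concern is that the model may be wrong. PicCoLO (Cheng et al., 2019) addresses this concern through online learning. It defines a loss sequence from on-policy advantages and turns a mirror descent or FTRL algorithm into one whose regret scales with the error of predicted gradients, as in optimistic online learning (Rakhlin & Sridharan, 2013).

What this regret bound says about the policy is less clear. Low regret implies near-optimality when each state learns from unweighted Q-values (Even-Dar et al., 2009), and when the losses come from a saddle-point formulation (Cheng et al., 2020). The losses of PicCoLO instead weight each state by how often the current policy visits it. The learner at one state therefore controls how much the learners at other states get to see.

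In this paper, we study this effect in a favorable setting: tabular policies, linear losses, exact gradients, and a uniform initial distribution. We obtain three results.

1. **Accurate predictions can be exponentially harmful.** The comparison is with PicCoLO's own base algorithm, on the same problem and with the same hyperparameters (Theorems 1 and 2).
2. **The worst-case rate can be determined exactly.** Suppose the target accuracy requires $h$ contractions by the discount factor. With weights $n^p$, perfect-model FTRL needs $\Theta(S^{h/(p+1)})$ rounds (Theorem 3).
3. **Regret alone does not ensure progress,** even when it is bounded on every interval of rounds (Proposition 1).

The closest lower bounds concern softmax policy gradient (Li et al., 2021) and FTRL in potential games (Anagnostides et al., 2026). Section 5.3 compares them with ours. To our knowledge, neither the separation between an algorithm and its predictive version nor the exact exponent was known.

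Our lower bounds come from one lemma that uses small regret as a *hypothesis*. A state with small regret promptly stops sending traffic to a successor that is making a mistake. The successor then loses the gradients that would have corrected it.

## 2 Problem Definition

We consider a Markov decision process (MDP) with $S$ states, costs $c(s,a)\in[0,1]$, discount $\gamma\in(0,1)$, and a uniform initial state. Values are normalized to $[0,1]$:
$$V_\pi(s)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tc(s_t,a_t),\qquad Q_\pi(s,a)=(1-\gamma)c(s,a)+\gamma\,\mathbb E_{s'}V_\pi(s').$$
We write $Q_\pi(s,\pi')=\mathbb E_{a\sim\pi'(\cdot|s)}Q_\pi(s,a)$. The objective is to minimize $J(\pi)=\frac1S\sum_sV_\pi(s)$. Stars denote optimal values, and
$$\operatorname{err}(\pi)=\max_s\,\bigl(V_\pi(s)-V^\star(s)\bigr).$$
The discounted state distribution satisfies
$$d_\pi(s)=\frac{1-\gamma}{S}+\gamma\sum_{s',a}d_\pi(s')\pi(a|s')P(s|s',a).\tag{1}$$
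In particular, $(1-\gamma)/S\le d_\pi(s)\le1$.

## 3 RL as Online Learning, State by State

### 3.1 Regret, Leaders, and Improvement

A learner produces policies $\pi_0,\pi_1,\dots$. Round $n\ge1$ has weight $w_n>0$, and $W_n=w_1+\dots+w_n$, with $W_0=0$. The loss at state $s$ is
$$l_n^s(\pi)=d_{\mu_n}(s)\,Q_{\pi_{n-1}}(s,\pi).$$
Unless stated otherwise, $\mu_n=\pi_n$. Then $\sum_sl_n^s$ is the RL loss of Cheng et al. (2019, Eq. 5), up to normalization and an additive constant. We also allow $\mu_n=\pi_{n-1}$, which gives the ordinary policy gradient.

We use a *regret bound* and a *leader bound*. They hold in round $n$ with parameter $B$ if, for every state $s$ and action $a$,
$$\sum_{m\le n}w_m\bigl(l_m^s(\mu_m)-l_m^s(a)\bigr)\le B,\tag{2}$$
$$\sum_{m\le n}w_m\bigl(l_m^s(\pi_n)-l_m^s(a)\bigr)\le B.\tag{3}$$
By (2), the total regret against any fixed policy is at most $SB$. Condition (3) says that $\pi_n$ nearly minimizes the cumulative loss. It is a variant of the mean-based property of Braverman et al. (2018).

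A sequence is *improving* if $Q_{\pi_{n-1}}(s,\pi_n)\le V_{\pi_{n-1}}(s)$ for all $n$ and $s$. The policy improvement theorem then gives
$$V_{\pi_n}(s)\le Q_{\pi_{n-1}}(s,\pi_n)\le V_{\pi_{n-1}}(s).\tag{4}$$

### 3.2 Base Algorithms and Predictive Models

We describe the algorithms for at most two actions per state. At a state with two actions, the policy is the probability of action 1, and $\pi_0=1/2$. Suppressing the state, put
$$g_n=l_n^s(1)-l_n^s(0),\qquad Z_n=\sum_{m\le n}w_mg_m,\qquad e_n=g_n-\hat g_n,$$
where $\hat g_n$ is the prediction. With FTRL as the base, the Prediction and Correction Steps combine into the following rule (Cheng et al., 2019, Appendix A):
$$\pi_n=\arg\min_{z\in[0,1]}\ (Z_{n-1}+w_n\hat g_n)z+H_{n-1}(z).\tag{5}$$
The base algorithm is the case $\hat g_n=0$. We consider three regularizers.

- **Fixed.** $H_n=R$, where $R:[0,1]\to[0,M]$ is continuous and 1-strongly convex, $R(1/2)=0$, and $M\ge1$. With the entropy, (5) is also the mirror descent form of PicCoLO.
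- **AdaGrad** (Duchi et al., 2011; McMahan & Streeter, 2010). Here $w_n=1$, $\alpha_{-1}=0$, and
$$H_n(z)=\sum_{m=0}^n\frac{\alpha_m-\alpha_{m-1}}2(z-\pi_m)^2,\qquad \alpha_n=\tfrac13\sqrt{G_n},\qquad G_n=G_0+\sum_{m=1}^ne_m^2.$$
- **Scheduled.** The same weights and quadratic form are used, with $\alpha_n=\alpha\sqrt{n+1}$.

A model is *perfect* if $e_n=0$ always. This is the fixed-point Prediction Step of Cheng et al. (2019, Eq. 8) with the true dynamics, and a solution exists by Brouwer's theorem.

If $\mu_n=\pi_{n-1}$, then $g_n=(1-\gamma)\nabla J(\pi_{n-1})$ is known before $\pi_n$ is chosen. We call (5) with $\hat g_n=g_n$ and a fixed regularizer *lazy policy gradient*. It needs no model, and it includes exponentiated gradient.

The next lemma records standard facts. Its regret bound is the one-dimensional form of Theorem 1 of Cheng et al. (2019). Appendix A gives a proof.

**Lemma 1.** *If $H_n$ is $\alpha_n$-strongly convex with values in $[0,M_n]$ at a state, then (2) and (3) hold there in round $n$ with*
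$$B_n=M_n+\sum_{m=1}^n\frac{w_m^2e_m^2}{2\alpha_m}.$$
*If $e_n\equiv0$ and $H_n\equiv H_0$ at all states, the sequence is improving. Lazy policy gradient with constant weight $w$ is improving and satisfies (2) and (3) with $B=M+w$.*

## 4 A Chain That Amplifies Delays

### 4.1 The Idea

Each state of a chain can *stop* at a price or *go* to the previous level. Going is optimal, but stopping looks slightly better while the previous level still has a high value. During that time, the state accumulates evidence for the wrong action.

Most of its traffic comes through a *gate*, which is also a learner. When the previous level improves, the gate changes its decision slightly before the state does. The state must cancel its remaining evidence using only the $1/S$ share of trajectories that start there. This multiplies the delay by order $S$ at each level.

### 4.2 The MDP

Fix $\gamma\in(0,1)$, integers $h\ge1$ and $S\ge20h$, and $0<\xi\le1/(16h)$. For $0\le k\le h$, set
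$$b_k=\gamma^k\left(\tfrac12-4k\xi\right)\ge\tfrac14\gamma^k,\qquad \tau_k=(1-\gamma)\gamma^k\xi,\qquad \tau=\tau_h.$$

There are two absorbing states: *good*, with cost 0, and *bad*, with cost 1. *Stopping at price $b$* costs $b$ and leads to bad with probability $b$, and otherwise to good. Its Q-value is $b$. The other states are as follows, with all unspecified costs equal to zero.

- **Roots.** There are $\lceil S/8\rceil$ roots. Each can stop at price 1 or go to good. Entering level 0 means moving to a uniformly random root.
- **Chain states.** For $1\le k\le h$, level $k$ is a state $x_k$. It can stop at price $b_k$ or go to level $k-1$.
- **Gates.** For $1\le k\le h$, the state $y_k$ has two actions. *Open* costs $b_k+2\gamma^k\xi$ and moves to $x_k$. *Bypass* enters level $k-1$.
- **Sources.** A source has one action, which leads to a gate. Each of $y_1,\dots,y_{h-1}$ has $\lceil S/(8h)\rceil$ sources. All remaining states are sources of $y_h$.

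The replicated roots and the sources follow the buffer and booster states of Li et al. (2021). Stop-or-go chains are familiar from lower bounds for policy iteration and policy mirror descent (Johnson et al., 2023). The new part is the gate, together with its analysis through regret.

At most $S/4+3h+2\le S/2$ states are not sources of $y_h$. The optimal value is zero at every state except bad. The occupancy of a gate does not depend on the policy, and
$$d(y_k)\ge\nu:=\frac{\gamma(1-\gamma)}{8h}\ge2\tau.\tag{6}$$
A nonabsorbing state is visited at most once, so its occupancy is at most $1-\gamma$. All roots have equal occupancy, which is therefore at most $8/S$. The occupancy of a state depends only on decisions upstream of it, so the perfect Prediction Step can be computed in one pass.

For a given policy, let $v_0$ be the mean value of the roots, and let $v_k=V(x_k)$. Level $k$ is **stuck** if $v_k\ge b_k-\tau_k$. Define the margins in favor of the suboptimal actions:
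$$f_k=Q(x_k,\text{go})-Q(x_k,\text{stop}),\qquad u_k=Q(y_k,\text{bypass})-Q(y_k,\text{open}).$$

**Lemma 2.** *For every policy and $1\le k\le h$:*

1. *If level $k-1$ is stuck, then $f_k,u_k\ge\tau_k$ and $v_k\ge b_k$. In particular, level $k$ is stuck.*
2. *If level $k$ is stuck, then $f_k\ge u_k+\tau_k$.*
3. *If level $h-1$ is stuck, then $J-J^\star\ge\gamma^{h+1}/8$.*
4. *If $v_0\le1/2$, then $f_k\le4k\xi\gamma^k$.*

*Under the uniform policy, all levels are stuck and $\operatorname{err}=1/2$.*

A level is *stuck before $T$* if it is stuck under every $\pi_n$ with $W_n<T$. The following is the key step. Both lemmas are proved in Appendix B.

**Lemma 3 (Delay amplification).** *Let $1\le k\le h-1$, $T>0$, and $1\le K\le\tau^2S$. Suppose level $k-1$ is stuck before $T$. Suppose also that (2) and (3) hold with $B=\tau^3T/3$ in every round with $W_n<KT$. Then level $k$ is stuck before $KT$.*

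### 4.3 Summary: Why Does Prediction Hurt?

Lemma 3 does not refer to an update rule. It applies to any learner that follows the approximate leader and has small enough regret. An accurate model supplies this small regret from the first round.

Without a model, each gate reacts one round late. It pays regret for that round, but the traffic it sends cancels all the wrong evidence at $x_k$. The correction then advances one level every two rounds. Prediction removes the late round, and with it the gradient that $x_k$ needed.

## 5 Theoretical Analysis

### 5.1 Lower Bounds

For $h\ge2$, let $\mathcal M_{h,S}$ be the MDP above with $\gamma=1-1/h$ and $\xi=2^{-14}h^{-3}$. Below, $c_0$ and $C_0$ are positive absolute constants. The proofs are in Appendix C.

**Theorem 1.** *Let $S\ge C_0h^8$. Run (5) on $\mathcal M_{h,S}$ with the AdaGrad regularizer and $G_0=S^{-4}$.*

1. *Without predictions, $\pi_n$ is optimal for every $n\ge2h+2$.*
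2. *With any predictions satisfying $|e_n(s)|\le\beta$ for all $n$ and $s$,*
$$J(\pi_n)-J^\star\ge\frac1{64}\qquad\text{for all}\quad n<\left(c_0\min\left\{\frac S{h^8},\ \frac1{\beta^2h^{24}}\right\}\right)^{h-1}.$$
3. *With a perfect model ($\beta=0$), the sequence is improving and its total regret never exceeds $1/S$.*

For example, a problem with $O(h^9)$ states separates $2h+2$ rounds from $h^{h-1}$ rounds. The same separation holds for *every* model whose error is below a small constant times $h^{-12.5}$.

Other regularizers and step sizes do not remove the delay.

**Theorem 2.** *Let $S\ge C_0Mh^{24}$, with $M=1$ in part 2, and run (5) on $\mathcal M_{h,S}$.*

1. *With any fixed regularizer, any weights, and a perfect model, $J(\pi_n)-J^\star\ge1/64$ whenever $W_n/w_1<(c_0S/h^8)^{h-1}$. In contrast, the base algorithm with constant weight $2MS^3$ has $\operatorname{err}(\pi_n)\le(h+1)/S$ for all $n\ge2h+2$.*
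2. *With the scheduled regularizer, $\alpha\ge C_0h^4$, and arbitrary predictions $|\hat g_n(s)|\le1$, the gap is at least $1/64$ for all $n<(c_0S/h^8)^{h-1}$.*

Part 2 covers the model-free algorithm, as well as predictions chosen with full knowledge of the optimal policy.

### 5.2 Convergence Properties

A factor of order $S$ per level is the worst possible. The next lemma allows any number of actions. The proofs for this subsection are in Appendix D.

**Lemma 4.** *Suppose an improving sequence satisfies (2) in round $n$. For $0\le n_0<n$,*
$$\operatorname{err}(\pi_n)\le\gamma\operatorname{err}(\pi_{n_0})+\frac S{1-\gamma}\cdot\frac{B+W_{n_0}}{W_n-W_{n_0}}.$$
*If (2) holds for the sum over $n_0<m\le n$, the numerator $B+W_{n_0}$ can be replaced by $B$.*

**Theorem 3.** *Fix $\gamma\in(0,1)$, an integer $h\ge1$, and $\varepsilon$ with $\gamma^h<2\varepsilon<\gamma^{h-1}$. Fix a regularizer $R$ and weights $w_n=wn^p$, where $w>0$ and $p>-1$. Let $N(S)$ be the worst-case number of rounds that (5), with a perfect model, needs to reach $\operatorname{err}\le\varepsilon$. The worst case is over MDPs with $S$ states, at most two actions per state, and $\operatorname{err}(\pi_0)\le1/2$. Then*
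$$N(S)=\Theta\bigl(S^{h/(p+1)}\bigr)\qquad\text{as }S\to\infty.$$
*For lazy policy gradient with a constant weight, the corresponding quantity is $\Theta(S^h)$.*

Policy iteration reaches this accuracy within $h$ steps. With constant weights, each of those steps therefore costs FTRL a factor of $S$. The small weight exponents discussed by Cheng et al. (2019, Appendix G) only divide the degree by a constant. Linear dependence on $S$ requires $p\ge h-1$.

The term $W_{n_0}$ in Lemma 4 is the cost of remembering old losses, and Euclidean mirror descent avoids it.

**Corollary 1.** *With a perfect model and unit step size, the Euclidean mirror descent form of PicCoLO reaches $\operatorname{err}\le\varepsilon$, for $\varepsilon\in(0,1)$, in $O\bigl(S\log(2/\varepsilon)/((1-\gamma)^3\varepsilon)\bigr)$ rounds.*

This agrees with known polynomial bounds for projected policy gradient (Agarwal et al., 2021; Xiao, 2022). It shows that two forms of PicCoLO with the same regret guarantee can differ exponentially in policy performance.

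Finally, Lemma 4 needs the improvement assumption.

**Proposition 1.** *For every $\gamma\in[1/2,1)$, there are a three-state MDP and a periodic policy sequence with the following properties. With unit weights, the regret at every state on every interval is at most $435$. Nevertheless, $J(\pi_n)-J^\star=(1-\gamma)/3$ for every $n$.*

A learner can follow this sequence while the losses are the anticipated ones, and otherwise switch to a strongly adaptive algorithm. Such a learner is itself strongly adaptive. Strong adaptivity therefore does not ensure improvement, contrary to a suggestion of Cheng et al. (2019, Section 3.2.1). Their regret theorems are unaffected.

### 5.3 Comparison

Table 1 summarizes what the on-policy losses provide.

*Table 1. Worst-case rounds with unit weights, for fixed $\gamma$ and $\varepsilon$ as in Theorem 3.*

| Guarantee at each state | Example | Rounds |
|---|---|---|
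| Bounded regret on every interval | Proposition 1 | May never converge |
| Bounded regret, and improving | Perfect-model FTRL | $\Theta(S^h)$ |
| Bounded regret on every interval, and improving | Perfect-model Euclidean mirror descent | $O(S)$ |

Li et al. (2021) prove a larger lower bound, $S^{2^{\Omega(1/(1-\gamma))}}$, for softmax policy gradient with small steps. Their argument follows one update rule, whose losses are nonconvex in its parameters. Ours covers a family of methods to which convex regret bounds apply, allows arbitrary step sizes, and has a matching upper bound.

The inertia of cumulative losses is a known obstacle in games. Panageas et al. (2023) use it against fictitious play. Anagnostides et al. (2026) extend this to FTRL in two-player potential games, at inverse-polynomial accuracy, and their upper bound uses a recursion similar in spirit to Lemma 4. Cai et al. (2024) identify a related failure to forget in zero-sum games, and Erez et al. (2023) make FTRL fail in a nonstationary MDP. No-regret play can also miss equilibria of potential games altogether (Kleinberg et al., 2009).

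Our examples have one agent and stationary dynamics, and every stationary point of their objective is globally optimal. The gap in Theorems 1 and 2 is constant. Moreover, in Theorem 1 and the first part of Theorem 2 the base algorithm is fast, so the delay is caused by adding accurate predictions.

## 6 Conclusion

With on-policy losses, lowering the regret at one state can remove the training signal at another. This lets a perfect model slow FTRL exponentially, and it determines the exact exponent of $S$ in the worst-case rate. A general guarantee that predictions accelerate RL must therefore use more than static regret.

Our results concern tabular policies and exact gradients, and the constants are not optimized. They do not apply to natural gradients, which cancel the state weights. We also make no claim that model-free AdaGrad is fast on every MDP. Whether the same effect appears with shared function approximators remains open.

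## A Proof of Lemma 1

Let $F_n(z)=Z_nz+H_n(z)$, so that $\min F_0=F_0(\pi_0)=0$. In each scheme, $H_n-H_{n-1}$ is nonnegative and vanishes at $\pi_n$. Hence $\pi_n$ minimizes $F_n(z)-w_ne_nz$. Strong convexity gives, for all $z\in[0,1]$,
$$F_n(z)\ge F_n(\pi_n)+w_ne_n(z-\pi_n)+\frac{\alpha_n}2(z-\pi_n)^2\ge F_n(\pi_n)-\frac{w_n^2e_n^2}{2\alpha_n}.$$
Since $0\le H_n\le M_n$, this proves (3). Also $F_n(\pi_n)=F_{n-1}(\pi_n)+w_ng_n\pi_n$, so
$$w_ng_n\pi_n\le\min F_n-\min F_{n-1}+\frac{w_n^2e_n^2}{2\alpha_n}.$$
Summing and using $\min F_n\le Z_nz+M_n$ proves (2).

If $e_n\equiv0$ and $H_n\equiv H_0$, then $F_n(\pi_n)\le F_n(\pi_{n-1})$ and $F_{n-1}(\pi_{n-1})\le F_{n-1}(\pi_n)$. Adding these gives $g_n(\pi_n-\pi_{n-1})\le0$. Occupancies are positive, so the sequence is improving.

These arguments also apply to lazy policy gradient, except that they bound the regret of $\pi_m$ rather than that of $\mu_m=\pi_{m-1}$. By (4), the difference is
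$$w\sum_{m\le n}\bigl(l_m^s(\pi_{m-1})-l_m^s(\pi_m)\bigr)\le w\sum_{m\le n}\bigl(V_{\pi_{m-1}}(s)-V_{\pi_m}(s)\bigr)\le w.\qquad\blacksquare$$

## B Analysis of the Chain

### B.1 Proof of Lemma 2

Let $q_k$ be the probability of going at $x_k$. From the definitions,
$$f_k=\gamma v_{k-1}-b_k\ge-\tfrac12,\qquad v_k=b_k+q_kf_k,\tag{7}$$
$$u_k=f_k-2\tau_k-\gamma(v_k-b_k)=(1-\gamma q_k)f_k-2\tau_k.\tag{8}$$

1. If level $k-1$ is stuck, then $f_k\ge4\gamma^k\xi-\tau_k\ge3\gamma^k\xi\ge\tau_k$. Thus $v_k\ge b_k$ and $u_k\ge3(1-\gamma)\gamma^k\xi-2\tau_k=\tau_k$.
2. Substitute $v_k-b_k\ge-\tau_k$ in the first expression of (8).
3. By part 1, $V(y_h)\ge Q(y_h,\text{open})\ge(1-\gamma)b_h+\gamma v_h\ge b_h$. At least half of the states are sources of $y_h$, so $J-J^\star\ge\gamma b_h/2\ge\gamma^{h+1}/8$.
4. Since $v_k\le\max\{b_k,\gamma v_{k-1}\}$, induction gives $v_k\le\gamma^k/2$. Now use (7).

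Under the uniform policy, each root has value $b_0=1/2$, so all levels are stuck by part 1. Chain values and gate costs are at most $1/2$, so no state has a larger error than the roots. $\blacksquare$

### B.2 Proof of Lemma 3

We use induction on $n$. If $W_n<T$, Lemma 2(1) applies. Otherwise $T\le W_n<KT$, and we may assume that level $k$ is stuck under $\pi_0,\dots,\pi_{n-1}$. Let $n_0\le n$ be the first round with $W_{n_0}\ge T$.

Write $f^m$ and $u^m$ for $f_k$ and $u_k$ under $\pi_{m-1}$. Define the flows
$$O_m=d(y_k)\,\mu_m(\text{open}|y_k),$$
$$I_m=d_{\mu_m}(x_{k+1})\,\mu_m(\text{go}|x_{k+1})+d(y_{k+1})\,\mu_m(\text{bypass}|y_{k+1}).$$
By (1), the cumulative evidence for stopping at $x_k$ is
$$X:=\sum_{m\le n}w_md_{\mu_m}(x_k)f^m=\sum_{m\le n}w_m\left(\gamma O_m+\gamma I_m+\frac{1-\gamma}S\right)f^m.$$
We bound the three contributions separately.

**Traffic from the gate.** For $m\le n_0$, level $k-1$ is stuck under $\pi_{m-1}$, so $u^m\ge\tau_k$. Apply (2) at $y_k$ in round $n_0$, against *open*:
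$$\tau_k\sum_{m\le n_0}w_m\bigl(d(y_k)-O_m\bigr)\le B.$$
With (6) and $O_m\ge0$, this gives
$$\tau_k\sum_{m\le n}w_mO_m\ge2\tau\tau_kT-B.$$
Next apply (2) at $y_k$ in round $n$, against *bypass*:
$$\sum_{m\le n}w_mO_mu^m\ge-B.$$
Lemma 2(2) gives $f^m\ge u^m+\tau_k$ for all $m\le n$. Since $\gamma\tau_k=\tau_{k+1}\ge\tau$, we obtain
$$\gamma\sum_{m\le n}w_mO_mf^m\ge2\tau^2T-2B.$$

**Traffic from the next level.** Under $\pi_0,\dots,\pi_{n-1}$, Lemma 2(1) gives $f_{k+1},u_{k+1}\ge\tau$. Apply (2) at $x_{k+1}$ against *stop* and at $y_{k+1}$ against *open*. Together these yield $\tau\sum_{m\le n}w_mI_m\le2B$. As $f^m\ge-1/2$, this traffic contributes at least $-B/\tau$.

**Trajectories starting at $x_k$.** Their contribution is at least $-W_n/(2S)\ge-\tau^2T/2$.

Adding the three bounds and using $B=\tau^3T/3$,
$$X\ge\tfrac32\tau^2T-3B/\tau=\tfrac12\tau^2T.$$
The leader bound (3) at $x_k$, against *stop*, says that $\pi_n(\text{go}|x_k)\,X\le B$. Hence $\pi_n(\text{go}|x_k)\le2\tau/3$. By (7), $v_k\ge b_k-\tau/3\ge b_k-\tau_k$ under $\pi_n$. $\blacksquare$

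## C Proofs of Theorems 1 and 2

In $\mathcal M_{h,S}$, we have $\gamma\ge1/2$ and $\gamma^h\ge1/4$. Therefore
$$2^{-16}h^{-4}\le\tau\le2^{-14}h^{-4},$$
and the gap in Lemma 2(3) is at least $1/64$. We choose $C_0$ so that $S\ge\tau^{-2}$ in Theorem 1, and so that $S\ge2^{15}M\tau^{-6}$ and $\alpha\ge2/\tau$ in Theorem 2.

### C.1 The Base Algorithms Are Fast

Call a state *decided after round $n\ge1$* if $|\sum_{m\le n}g_m|\ge\frac12\sum_{m\le n}|g_m|$. Its *leader* is the action with the smaller cumulative loss.

**Lemma 5.** *Let $0\le\delta\le\tau$. Suppose the weights are constant and $\pi_0=\pi_1$ is uniform. Suppose $\pi_{n+1}$ plays the leader with probability at least $1-\delta$ at every state decided after round $n$. Then $\operatorname{err}(\pi_n)\le(h+1)\delta$ for all $n\ge2h+2$.*

*Proof.* We prove two claims by induction on $k$:

- level $k$ is stuck under $\pi_0,\dots,\pi_{2k+1}$;
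- $v_k\le(k+1)\delta\gamma^k$ under every later policy.

Root gradients never change sign. This proves the case $k=0$ and shows that $v_0\le1/2$ throughout.

Let $k\ge1$, and define $f^m,u^m$ as in Appendix B.2. For $m\le2k$, the induction hypothesis, Lemma 2, and (8) give
$$0<u^m\le f^m\le4k\xi\gamma^k.$$
So $\pi_{2k}$ and $\pi_{2k+1}$ stop at $x_k$, and open $y_k$, each with probability at least $1-\delta$. Under these two policies, $v_k\ge(1-\delta)b_k\ge b_k-\tau_k$. Under earlier policies, level $k$ is stuck by Lemma 2(1). This proves the first claim.

At each of $x_k$ and $y_k$, occupancy is at most $1-\gamma$, so
$$\sum_{m\le2k}|g_m|\le8h^2\xi(1-\gamma)\gamma^k=2^{-11}(1-\gamma)\gamma^k/h.\tag{9}$$
For $m\ge2k+1$, the induction hypothesis gives $f^m\le(k\delta-\frac14)\gamma^k\le-\gamma^k/8$, and then $u^m<0$ by (8).

Consider round $2k+1$. Since $\pi_{2k}$ stops at $x_k$ with probability at least $1/2$, (8) gives $u^{2k+1}\le-\gamma^k/16$. Since $\pi_{2k+1}$ still opens the gate, $d_{\pi_{2k+1}}(x_k)\ge\gamma\nu/2$. Hence, at both states,
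$$|g_{2k+1}|\ge\gamma\nu\gamma^k/16\ge2^{-9}(1-\gamma)\gamma^k/h.$$
This is four times the bound in (9), and all later gradients have the same sign as $g_{2k+1}$. After every round $n\ge2k+1$, both states are therefore decided, with leaders *go* and *bypass*.

From $\pi_{2k+2}$ onward, it follows that
$$v_k\le\delta b_k+\gamma v_{k-1}\le(k+1)\delta\gamma^k,\qquad V(y_k)\le\delta+\gamma v_{k-1}\le(k+1)\delta.$$
This completes the induction. The value of a source is $\gamma$ times that of its gate, so the error bound follows. $\blacksquare$

We now verify the hypothesis for the two base algorithms. Both have $\pi_1=1/2$. By Lemma 2, every state with two actions has
$$|g_1|\ge(1-\gamma)\tau/S\ge\tau^2/S\ge S^{-2}.$$

For AdaGrad, this gives $G_n\le2(\sum_{m\le n}|g_m|)^2$. At a decided state, $\alpha_n\le\frac{2\sqrt2}{3}|Z_n|<|Z_n|$. Because $|H_n'|\le\alpha_n$ on $[0,1]$, rule (5) selects the leader with probability one. Lemma 5 with $\delta=0$ proves Theorem 1(1).

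For a fixed regularizer with weight $2MS^3$, a decided state has $|Z_n|\ge MS$. Comparing the minimizer in (5) with the leader shows that the other action has probability at most $M/|Z_n|\le1/S$. Lemma 5 with $\delta=1/S$ proves the second claim of Theorem 2(1).

### C.2 The Lower Bounds

In each case, we show that level 0 is stuck before some $T_0$, and that Lemma 3's requirement on $B$ holds for every $T\ge T_0$. Applying that lemma $h-1$ times, and then Lemma 2(3), gives a gap of at least $1/64$ whenever $W_n<K^{h-1}T_0$.

**AdaGrad.** Take $T_0=1$, since only $\pi_0$ has $W_n<1$. Set
$$K=\min\{\tau^2S,\ \tau^6/(288\beta^2)\}.$$
If $K<1$, the claim concerns only $\pi_0$ and follows from Lemma 2. Otherwise, the inequality $\sum_{m\le n}e_m^2/\sqrt{G_m}\le2\sqrt{G_n}$ and Lemma 1 with $M_n=\alpha_n/2$ give $B_n\le4\sqrt{G_n}$. For $T\ge1$ and $n<KT$,
$$G_n\le S^{-4}+\beta^2KT\le\tau^6T/144,$$
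where we used $S^{-4}\le\tau^8\le\tau^6/288$. Thus $B_n\le\tau^3T/3$, which proves Theorem 1(2).

If $\beta=0$, the regularizer never changes. Lemma 1 then gives improvement and regret at most $S^{-2}/6$ per state. This proves Theorem 1(3).

**Fixed regularizer.** With a perfect model, $\pi_n$ minimizes $Z_nz+R(z)$. By strong convexity, the minimizer is 1-Lipschitz in $Z_n$. At every root,
$$|\pi_n-\tfrac12|\le|Z_n|\le8W_n/S.\tag{10}$$
Level 0 is therefore stuck before $\tau S/8$. It is also stuck before $w_1$, so we may take $T_0=\max\{w_1,\tau S/8\}$. Since $B=M\le\tau^4S/24\le\tau^3T_0/3$, the choice $K=\tau^2S$ completes Theorem 2(1).

**Scheduled regularizer.** While the iterates at a root are interior, the optimality conditions of (5) give
$$\pi_1=\tfrac12-\hat g_1/\alpha_0,\qquad \pi_{n+1}=\pi_n-(g_n+\hat g_{n+1}-\hat g_n)/\alpha_n.$$
Summing,
$$\tfrac12-\pi_n=\sum_{m=1}^{n-1}\frac{g_m}{\alpha_m}+\sum_{m=1}^{n-1}\left(\frac1{\alpha_{m-1}}-\frac1{\alpha_m}\right)\hat g_m+\frac{\hat g_n}{\alpha_{n-1}}.$$
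Hence $|\pi_n-\frac12|\le16\sqrt n/(\alpha S)+1/\alpha$. This is at most $\tau$ for $n<T_0:=(\alpha\tau S/32)^2$. By induction, the iterates do remain interior during that time, so level 0 is stuck before $T_0\ge1$.

As $|e_n|\le2$, Lemma 1 gives
$$B_n\le(\alpha/2+4/\alpha)\sqrt{n+1}\le\alpha\sqrt{n+1}.$$
Take $K=\tau^2S$. For $T\ge T_0$ and $n<KT$, we have $B_n\le\alpha\sqrt{2KT}$. This is at most $\tau^3T/3$ provided $T\ge18\alpha^2S/\tau^4$, which follows from $S\ge2^{15}\tau^{-6}$. This proves Theorem 2(2). $\blacksquare$

## D Convergence Analysis

### D.1 Proof of Lemma 4

Let $s$ attain $\operatorname{err}(\pi_n)$, and let $a^\star$ be optimal at $s$. Put $\Delta=\operatorname{err}(\pi_n)-\gamma\operatorname{err}(\pi_{n_0})$. We may assume $\Delta>0$. For $n_0<m\le n$, (4) gives, for either choice of $\mu_m$,
$$Q_{\pi_{m-1}}(s,\mu_m)\ge V_{\pi_n}(s),\qquad Q_{\pi_{m-1}}(s,a^\star)\le V^\star(s)+\gamma\operatorname{err}(\pi_{n_0}).$$
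Each such round contributes at least $w_m(1-\gamma)\Delta/S$ to (2) against $a^\star$. Each earlier round contributes at least $-w_m$. Therefore
$$(W_n-W_{n_0})(1-\gamma)\Delta/S\le B+W_{n_0}.$$
In the interval version, the earlier rounds are absent. $\blacksquare$

### D.2 Proof of Theorem 3

By Lemma 1, both algorithms are improving and satisfy (2) and (3) with a constant $B$. Also, $W_n=\Theta(n^{p+1})$.

*Upper bound.* Put $\theta=(\varepsilon-\gamma^h/2)/h>0$ and $n_0=0$. For $1\le i\le h$, let $n_i$ be the first round with
$$W_{n_i}-W_{n_{i-1}}\ge\frac{S\,(B+W_{n_{i-1}})}{(1-\gamma)\theta}.$$
The ratios $W_{n+1}/W_n$, $n\ge1$, are bounded, so induction gives $W_{n_i}=O(S^i)$. Lemma 4 yields $\operatorname{err}(\pi_{n_i})\le\gamma\operatorname{err}(\pi_{n_{i-1}})+\theta$. Hence $\operatorname{err}(\pi_{n_h})\le\gamma^h/2+h\theta=\varepsilon$, and $n_h=O(S^{h/(p+1)})$.

*Lower bound.* Use the MDP of Section 4.2, which has $\operatorname{err}(\pi_0)=1/2$. Since $\gamma^{h-1}/2>\varepsilon$, we can fix $\xi$ so that $b_{h-1}-\tau_{h-1}>\varepsilon$. Inequality (10) holds for both algorithms, so level 0 is stuck before $T_0=\tau S/8$.

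For large $S$, we have $K:=\tau^2S\ge1$ and $B\le\tau^3T_0/3$. Repeated use of Lemma 3 shows that level $h-1$ is stuck before $\tau^{2h-1}S^h/8$. Until then, $\operatorname{err}(\pi_n)\ge v_{h-1}>\varepsilon$. This gives $N(S)=\Omega(S^{h/(p+1)})$. $\blacksquare$

### D.3 Proof of Corollary 1

With a perfect model, the Correction Step does nothing. Thus $\pi_n$ is the projection of $\pi_{n-1}-g_n$ onto $[0,1]$. Its optimality condition implies
$$g_n(\pi_n-z)\le\tfrac12(z-\pi_{n-1})^2-\tfrac12(z-\pi_n)^2\qquad\text{for all }z\in[0,1].$$
Taking $z=\pi_{n-1}$ shows that the sequence is improving. Summing shows that the regret on every interval is at most $1/2$.

By Lemma 4, a block of $\lceil S/((1-\gamma)^2\varepsilon)\rceil$ rounds takes an error $E$ to at most $\gamma E+(1-\gamma)\varepsilon/2$. After $\lceil\log(2/\varepsilon)/(1-\gamma)\rceil$ blocks, the error is at most $\varepsilon$. $\blacksquare$

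### D.4 Proof of Proposition 1

Each of the three states has three actions. Two are free moves, one to each other state. The third, *waste*, costs 1 and moves to a uniformly random other state. Clearly $J^\star=0$.

Under the policy $\sigma_i$, state $i$ wastes and the other two states move to each other. State $i$ then has value $1-\gamma$ and occupancy $(1-\gamma)/3$. Each other state has value 0 and occupancy $(2+\gamma)/6$. Thus $J(\sigma_i)=(1-\gamma)/3$, and all Q-values lie in $[0,2(1-\gamma)]$.

Cycle through $\sigma_1,\sigma_2,\sigma_3$, holding each for 145 rounds. Fix a state $s$ and the comparator that moves to $s'$. In a round with $\pi_n=\pi_{n-1}=\sigma_i$, the regret at $s$ is
$$\frac{(1-\gamma)^2}3\ \text{ if }i=s,\qquad-\frac{\gamma(1-\gamma)(2+\gamma)}6\ \text{ if }i=s',\qquad0\ \text{ otherwise}.$$
For $\gamma\ge1/2$, these three numbers sum to at most $-(1-\gamma)/24$. A period has 144 rounds of each type and three switching rounds. Its regret is therefore at most
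$$-\frac{144}{24}(1-\gamma)+3\cdot2(1-\gamma)=0.$$

Any interval consists of full periods and fewer than 435 further rounds, each contributing at most 1. Finally, the loss of *waste* always exceeds the average loss of the two moves, so the same bound holds against that comparator. $\blacksquare$
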